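\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}_T}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\transp}{^{\mathsf T}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title{Guaranteed Reachable Sets of Off-Nominal Systems\\ from Fronts of Extremals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which states remain reachable at a fixed time after the dynamics or the control authority of a nonlinear system have changed. El-Kebir, Pirosmanishvili and Ornik proposed deleting from the nominal reachable set a neighborhood of its boundary, sized by a bound on the trajectory deviation. We show that this rule is unsound, even if the bound is multiplied by an arbitrary constant. We then prove a replacement for all continuous systems that are Lipschitz in the state and have compact control and initial sets. It suffices to delete inward segments, sized by the same bound, that issue from the \emph{front}, the set of endpoints of nominal extremals. Neither full actuation nor convex or connected reachable sets are required. A second form of the theorem needs only a one-sided bound on the velocity mismatch, and deletes the endpoints of characteristics of a family of Isaacs Hamiltonians. We prove two sharpness results. For smooth, fully actuated control-affine systems of dimension at least two, with inputs in a ball and a convex initial set, the boundary rule is sound for all convex deviation bounds if and only if the front equals the boundary. If the mismatch bound is state-independent and contains zero, and extremals end on the boundary under every admissible open-loop drift, then the second form gives exactly the interior of the guaranteed reachable set. This determines that interior for Norrbin's ship model on every horizon.
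\end{abstract}

\section{Introduction}

A forward reachable set records the states to which a control system can be steered at a given time. Outer approximations of this set rule out unsafe behavior, while inner approximations show that a target can be met. The second kind of information is the one needed after a fault, when a planner must decide which goals are still feasible.

For a given model, inner approximations can be computed by interval methods \cite{GP}, extracted from outer approximations \cite{KA}, or propagated using Minkowski differences \cite{WKA}. Recently, winding numbers of families of switching controls have been used to certify reachable regions of smooth control-affine systems \cite{CPSA}. For an unknown model, Shafa and Ornik \cite{SO} integrate velocities that are available to all candidate systems. There may be no such velocities when the system is underactuated. Padmanabhan and Ornik \cite{PO} steer a partially uncontrolled system to a neighborhood of a target, assuming a full-rank input matrix and a restricted horizon.

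We consider the problem posed by El-Kebir, Pirosmanishvili and Ornik \cite{EPO}: to obtain an inner approximation for an \emph{off-nominal} system from data computed in advance for the nominal one. The case in which both reachable sets are convex was treated in \cite{EO}. The main theorem of \cite{EPO} asserts that, without convexity, it is enough to remove from the nominal reachable set a hyperrectangular fattening of its boundary.\footnote{All references to \cite{EPO}, including our counterexample, concern the arXiv version of March 2022.} Example~\ref{ex:counter} shows that this assertion is false. A small fault can open a hole far from the nominal boundary.

Our main result, Theorem~\ref{thm:main}, restricts where states can be lost. Under a trajectory deviation bound, each lost state lies on an inward segment that issues from the endpoint of a nominal extremal. The margin is that of \cite{EPO}, the hyperrectangle may be replaced by any compact convex set, and the connectedness assumptions are dropped. Under a bound on the velocity mismatch alone, each lost state is the endpoint of a characteristic of an Isaacs Hamiltonian. This second form involves no Gronwall or Bihari estimate of the margin. Both forms hold for Lipschitz dynamics on any finite horizon, and give exact reachability by ordinary controls even when the velocity sets are not convex.

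Two further theorems address sharpness. Theorem~\ref{thm:boundary} characterizes, within a smooth fully actuated class, the systems for which the boundary rule is sound for all convex deviation bounds. For those systems, Theorem~\ref{thm:main} recovers the rule. Theorem~\ref{thm:exact} shows that, for a state-independent mismatch bound containing zero, the second form is exact up to boundary points whenever the maximum principle is sufficient under open-loop drifts. In general our approximations can be conservative.

Several ingredients have precedents. Reachability by suitably regular controls is known to survive sufficiently small perturbations \cite{Sussmann} and sufficiently fine sampling \cite{BT}. Here the perturbation has a prescribed size. Endpoints of extremals were used in \cite{LBP} to describe convex hulls of reachable sets. Our proof takes a minimax of a discretized action, an idea from the theory of generating functions of Chaperon and Viterbo \cite{Chaperon,Viterbo}. It also uses a continuous form of the relaxation theorem \cite{FR}. We know of no earlier inner approximation of the form in Theorem~\ref{thm:main}.

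Section~\ref{sec:prelim} contains the problem, the counterexample and the definition of the front. The theorems are proved in Section~\ref{sec:main} and applied in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} concludes, and the Appendix lists some extensions.

\section{Preliminaries}\label{sec:prelim}

We write $\B(x,r)$ for a closed Euclidean ball, $\B_r:=\B(0,r)$, $\oplus$ for the Minkowski sum, and $\co$ for the convex hull. As in \cite{EPO}, $A_{\boxplus\eta}:=A\oplus\prod_i[-\eta_i,\eta_i]$. The support function of a compact set $K$ is $H_K(p):=\max_{v\in K}\ip pv$. For a multifunction we put $H_F(t,x,p):=H_{F(t,x)}(p)$.

Applied to a set, $\partial$ denotes the boundary. Applied to a locally Lipschitz function, it denotes Clarke's generalized gradient, which for $H_F$ is taken in $(x,p)$. This gradient is upper semicontinuous and has nonempty compact convex values. The gradient of a linear combination or an integral is contained in the corresponding combination or integral of the gradients \cite[Ch.~2]{Clarke}.

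We also use the standard \emph{closure principle}, a consequence of Mazur's lemma. Let $Q(t,\cdot)$ be upper semicontinuous with compact convex values. If $\xi_j\to\xi$ a.e., $v_j\to v$ weakly in $L^1$, and $v_j(t)\in Q(t,\xi_j(t))\oplus\B_{o(1)}$ a.e., then $v(t)\in Q(t,\xi(t))$ a.e.

\subsection{Problem Statement}

Fix $T>0$ and a nonempty compact set $X_0\subseteq\R^n$ of initial states.

\begin{definition}[System and reachable set]
A \emph{system} is a continuous map $f:[0,T]\times\R^n\times U\to\R^n$, with $U$ a nonempty compact subset of a Euclidean space, that is Lipschitz in $x$ uniformly in $(t,u)$. Its velocity sets are $F(t,x):=f(t,x,U)$. We write $\varphi_f(t|x_0,u)$ for the solution of $\dot x=f(t,x,u(t))$ with $x(0)=x_0$. The \emph{forward reachable set} is
\[
\X(F):=\{\varphi_f(T|x_0,u):x_0\in X_0,\ u:[0,T]\to U\text{ measurable}\}.
\]
\end{definition}

Throughout, $f$ is the nominal system. The off-nominal system is $g$, with control set $V$ and velocity sets $G$. The solutions of $\dot x\in\co F(t,x)$ with $x(0)\in X_0$ form a compact set $S_F\subseteq C([0,T],\R^n)$. We put
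\[
R:=\{x(T):x\in S_F\},
\]
which is the closure of $\X(F)$ by the relaxation theorem.

From now on, $K\subseteq\R^n$ is nonempty, compact and convex. The multifunction $D(t,x)$ is continuous, uniformly Lipschitz in $x$, and has nonempty compact convex values.

\begin{definition}[Tracking and mismatch]\label{def:track}
The system $g$ \emph{tracks $f$ within $K$} if there is a map $\theta:U\to V$ such that
\[
\varphi_f(T|x_0,u)-\varphi_g(T|x_0,\theta\circ u)\in K
\]
for all $x_0\in X_0$ and all piecewise constant $u$. It has \emph{mismatch $D$} if $F(t,x)\subseteq\co G(t,x)\oplus D(t,x)$ for all $(t,x)$.
\end{definition}

No regularity of $\theta$ is required. In the setting of \cite{EPO}, let $\theta(u)$ be any point of $V$ within $\epsilon$ of $u$. The deviation bound $\eta$ of \cite[Lemma~2]{EPO} then says that $g$ tracks $f$ within $\prod_i[-\eta_i,\eta_i]$. If $V\subseteq U$, $\|g-f\|\le\gamma(t)$, and $f$ is $L_u$-Lipschitz in $u$, then $g$ also has mismatch $\B_{\gamma(t)+L_u\epsilon}$.

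\begin{problem}
Given $f$, $X_0$, and either $K$ or $D$, find a set contained in $\X(G)$ for every system $g$ that tracks $f$ within $K$, or, respectively, has mismatch $D$.
\end{problem}

As in \cite{EPO}, the control that reaches a given state may depend on $g$.

\subsection{Failure of the Boundary Rule}

Theorem~2(iii) of \cite{EPO} asserts that
\begin{equation}\label{eq:old}
\X(F)\setminus(\partial\X(F))_{\boxplus\eta}\subseteq\X(G)
\end{equation}
when the initial set and the velocity sets are compact and path-connected.

\begin{example}\label{ex:counter}
Let $n=2$, $T=1$, $f=g=u$, $U=\B_1$ and $V=\B_{1-\epsilon}$, and let $X_0$ be the unit circle. Controls that differ by at most $\epsilon$ give velocities that differ by at most $\epsilon$. The growth condition of \cite{EPO} therefore holds with $a_i=b_i=\epsilon/2$ and $w_i=1$, and yields $\eta=(\epsilon,\epsilon)$. However,
\[
\X(F)=\B_2,\qquad \X(G)=\{y:\epsilon\le\|y\|\le2-\epsilon\}.
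\]
The origin is lost, although it has distance $2$ from $\partial\X(F)$. Thus, for any constant $C$, \eqref{eq:old} fails with $C\eta$ in place of $\eta$ once $\epsilon$ is small.

A single initial state does not help. Let $\chi\ge0$ be smooth, supported in $[0,1]$, and of integral one, and let $J$ be the rotation by $\pi/2$. On $[0,2]$ consider
\[
\dot x=\pi\chi(t)u_3Jx+\chi(t-1)(u_1,u_2),\qquad x(0)=(1,0),
\]
cut off outside $\B_3$. Take $U=\B_1\times[-1,1]$ and $V=\B_{1-\epsilon}\times[-1,1]$. Both reachable sets equal the unit circle at time $1$, so at time $2$ they are the disc and the annulus above. By Gronwall's inequality, paired velocities differ by $O(\epsilon)$, so again $\eta=O(\epsilon)$.
\end{example}

The proof in \cite{EPO} works with projections onto the coordinate axes, which do not detect such a hole. In the example, the inner boundary of the nominal set collapses to the origin and disappears. Its location is still recorded by the extremals.

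\subsection{Extremals and the Front}

\begin{definition}[Normal bundle]\label{def:normal}
A compact set $\mathcal N\subseteq X_0\times\partial\B_1$ is a \emph{normal bundle} of $X_0$ if there are $C^1$ functions $\psi_N:\R^n\to(-1,\infty)$, $N\ge1$, such that:
\begin{enumerate}
\item $X_0\subseteq\{\psi_N\le0\}\subseteq X_0\oplus\B_{1/N}$;
\item $\nabla\psi_N\ne0$ on $\{\psi_N=0\}$;
\item whenever $\psi_N(x^N)=0$ for each $N$, all cluster points of $(x^N,\nabla\psi_N(x^N)/\|\nabla\psi_N(x^N)\|)$ lie in $\mathcal N$.
\end{enumerate}
\end{definition}

Every compact $X_0$ has a normal bundle. Take a smooth proper function $\psi\ge0$ with zero set $X_0$, subtract small regular values, which exist by Sard's theorem, and collect the cluster points. For a smooth domain or a closed submanifold one can take the usual unit normals. For convex $X_0$ we always take the outward unit normals of convex analysis, obtained from $\psi_N=d(\cdot,X_0)^2-(N+1)^{-2}$. We fix $\mathcal N$ from now on.

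\begin{definition}[Extremals and front]
For $\lambda\ge0$, a \emph{$\lambda$-extremal} is an absolutely continuous solution on $[0,T]$ of
\begin{equation}\label{eq:extremal}
(-\dot p,\dot x)\in\partial H_F(t,x,p)-\lambda\,\partial H_D(t,x,p),\qquad (x(0),p(0))\in\mathcal N .
\end{equation}
We define
\begin{multline*}
\Sigma(D,K):=\{x(T)-\lambda\kappa:\ \lambda\in[0,1],\ (x,p)\text{ a $\lambda$-extremal},\\
\kappa\in K,\ \ip{p(T)}{\kappa}=H_K(p(T))\}.
\end{multline*}
An \emph{extremal} is a $0$-extremal. The \emph{front} $W:=\Sigma(\{0\},\{0\})$ is the set of endpoints of extremals.
\end{definition}

If $f$ is continuously differentiable in $x$ and $D=D(t)$, then \eqref{eq:extremal} is the relaxed form of
\[
\dot x=f(t,x,u)-\lambda w,\qquad \dot p=-f_x(t,x,u)\transp p,
\]
where $u$ maximizes $\ip pf$ over $U$ and $w$ maximizes $\ip pw$ over $D(t)$.

Let $L$ be the sum of the Lipschitz constants of $f$ and $D$. Every element $(\alpha,\beta)$ of the right-hand side of \eqref{eq:extremal} satisfies
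\begin{equation}\label{eq:bounds}
\|\alpha\|\le L\|p\|,\qquad \beta\in\co F(t,x)\oplus(-\lambda D(t,x)).
\end{equation}
Indeed, the corresponding bounds hold for the gradients of $H_F$ and $H_D$, and pass to limits and convex hulls. Hence $p$ never vanishes, and the $\lambda$-extremals with $\lambda\le1$ are uniformly bounded and uniformly Lipschitz. By the closure principle, $\Sigma(D,K)$ is compact.

\section{Main Results}\label{sec:main}

We show that a lost state forces a discretized action to have a critical point, and that these critical points converge to a $\lambda$-extremal. The first lemma is a parametrized variant of the saddle point argument of Rabinowitz \cite{Rabinowitz}, with the nonsmooth deformation of Chang \cite{Chang}.

\begin{lemma}\label{lem:minimax}
For $\lambda\in[0,1]$, let $\Lag_\lambda(z,\mu)$ be locally Lipschitz on $\R^{d_1}\times\R^{d_2}$ and positively homogeneous of degree one in $\mu$. Suppose that $|\Lag_\lambda-\Lag_{\lambda'}|\le C|\lambda-\lambda'|\,\|\mu\|$, and that:
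\begin{enumerate}
\item[(a)] there is $z^*$ with $\Lag_0(z^*,\mu)\le0$ for all $\mu$;
\item[(b)] there is a continuous map $\mu^*$ with $\|\mu^*(z)\|=1$ and $\Lag_1(z,\mu^*(z))\ge0$ for all $z$.
\end{enumerate}
Then there are $\lambda\in[0,1]$, points $(z_j,\mu_j)$ with $\|\mu_j\|=1$, and $\ell_j\in\partial\Lag_\lambda(z_j,\mu_j)$ with $\ell_j\to0$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of continuous maps $z\mapsto(\zeta(z),\mu(z))$ on $\R^{d_1}$ such that $\|\mu(z)\|=1$ and $\sup_z\|\zeta(z)-z\|<\infty$. Put
\[
c(\lambda):=\sup_{(\zeta,\mu)\in\Gamma}\ \inf_z\ \Lag_\lambda(\zeta(z),\mu(z)).
\]
Every such $\zeta$ takes the value $z^*$, by Brouwer's theorem applied to the bounded map $z\mapsto z-\zeta(z)+z^*$. Hence $c(0)\le0$. By (b), $c(1)\ge0$. Since $c(\lambda)\le c(\lambda')+C|\lambda-\lambda'|$, the function $c$ is finite and continuous. Choose $\lambda$ with $c(\lambda)=0$.

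Suppose that the conclusion fails for this $\lambda$. Then, for some $\delta>0$, all elements of $\partial\Lag_\lambda$ on $\{\|\mu\|=1\}$ have norm greater than $2\delta$. By homogeneity, $(\ell_z,\ell_\mu)\in\partial\Lag_\lambda(z,\mu)$ if and only if $(s\ell_z,\ell_\mu)\in\partial\Lag_\lambda(z,s\mu)$, for $s>0$. So all elements have norm greater than $\delta$ on $\Omega:=\{\|\mu\|>1/2\}$.

At a point of $\Omega$, the unit vector along the least-norm element of $\partial\Lag_\lambda$ has inner product greater than $\delta$ with every element. By upper semicontinuity, the same vector works in a neighborhood. A partition of unity gives a smooth vector field on $\Omega$, of norm at most one, with this property everywhere. Starting from $\{\|\mu\|=1\}$, its flow exists for time $1/4$. In that time it moves points by at most $1/4$ and raises $\Lag_\lambda$ by at least $\delta/4$.

Take an element of $\Gamma$ on which $\Lag_\lambda\ge-\delta/8$. Apply the flow for time $1/4$ and then normalize $\mu$. The result is an element of $\Gamma$ on which $\Lag_\lambda\ge(\delta/8)/(5/4)>0$. This contradicts $c(\lambda)=0$.
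\end{proof}

The next proposition is the core of the argument. It allows the endpoint to be displaced by any continuous, $K$-valued function of the whole trajectory.

\begin{proposition}\label{prop:core}
Let $\hat f$ be a system with velocity sets $\hat F$ and mismatch $D$, and let $e:S_{\hat F}\to K$ be continuous. For every $y\in R\setminus\Sigma(D,K)$ there is $x\in S_{\hat F}$ with $x(T)-e(x)=y$.
\end{proposition}

\begin{proof}
Let $y\in R$ and suppose that no such $x$ exists. We show that $y\in\Sigma(D,K)$.

In $F$, $\hat F$ and $D$, replace the state by its projection onto a large ball. By linear growth and \eqref{eq:bounds}, this changes neither $S_F$, nor $S_{\hat F}$, nor the $\lambda$-extremals with $\lambda\le1$. We may therefore assume that the three multifunctions are bounded and uniformly continuous. Extend $e$ to a continuous map $C([0,T],\R^n)\to K$, using Tietze's theorem followed by projection onto $K$.

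\emph{Step 1: the action.} Let $h=T/N$, $t_k=kh$ and $I_k=[t_k,t_{k+1})$. Choose $x^*\in S_F$ with $x^*(T)=y$. For $t\in I_k$, let $v^*(t)$ be the projection of $\dot x^*(t)$ onto $\co F(t,x^*(t_k))$. Put $r_k:=\int_{I_k}(\dot x^*-v^*)\,dt$, so that $r_k=O(h^2)$ uniformly in $k$.

For $z=(x_0,\dots,x_N)$ and $\mu=(\sigma,p_0,\dots,p_N)$, with $\sigma\in\R$ and $x_k,p_k\in\R^n$, define
\begin{align*}
\Lag_\lambda(z,\mu):={}&\sigma\psi_N(x_0)+\min\{\sigma,0\}+\ip{p_N}{y-x_N}+\lambda H_K(p_N)\\
&+\sum_{k=0}^{N-1}\Big[\ip{p_k}{x_{k+1}-x_k-r_k}-\int_{I_k}(H_F-\lambda H_D)(t,x_k,p_k)\,dt\Big].
\end{align*}
This family has the regularity and homogeneity required in Lemma~\ref{lem:minimax}. Condition (a) holds at $z^*=(x^*(t_k))_k$, because there $-1<\psi_N(x_0)\le0$, $x_N=y$, and $x_{k+1}-x_k-r_k=\int_{I_k}v^*dt$.

\emph{Step 2: condition (b).} Let $\bar z$ be the piecewise linear arc with $\bar z(t_k)=x_k$. Consider the compact convex set
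\[
\mathcal C(z):=[\psi_N(x_0),\psi_N(x_0)+1]\times\prod_{k=0}^{N-1}\Big(x_{k+1}-x_k-r_k-\int_{I_k}\co\hat F(t,x_k)\,dt\Big)\times\{y-x_N+e(\bar z)\}.
\]
It depends continuously on $z$.

Suppose that, for infinitely many $N$, some $z$ satisfies $0\in\mathcal C(z)$. The corresponding arcs $\bar z$ are uniformly Lipschitz and start within $1/N$ of $X_0$. Their derivatives lie within $o(1)$ of $\co\hat F(t,\bar z(t))$, and $\bar z(T)-e(\bar z)=y$. By the closure principle, a subsequence converges uniformly to some $x\in S_{\hat F}$ with $x(T)-e(x)=y$. This was excluded.

Hence, for all large $N$, no set $\mathcal C(z)$ contains $0$. Let $\mu^*(z)$ be the unit vector along the least-norm element of $\mathcal C(z)$. It is continuous in $z$. Since $H_{\hat F}\ge H_F-H_D$ and $e(\bar z)\in K$,
\[
\Lag_1(z,\mu^*(z))\ge\min_{v\in\mathcal C(z)}\ip{\mu^*(z)}{v}>0 .
\]

\emph{Step 3: a critical point.} Every element of $\partial\Lag_\lambda(z,\mu)$ is generated by the following data:
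\begin{itemize}
\item a measurable pair with $(\alpha(t),\beta(t))\in(\partial H_F-\lambda\,\partial H_D)(t,x_k,p_k)$ a.e.\ on each $I_k$;
\item a point $\kappa\in K$ with $\ip{p_N}{\kappa}=H_K(p_N)$;
\item a number $a\in[0,1]$, with $a=0$ if $\sigma>0$ and $a=1$ if $\sigma<0$.
\end{itemize}
With $p_{-1}:=\sigma\nabla\psi_N(x_0)$ and $0\le k<N$, its components are
\begin{align*}
\sigma:&\quad \psi_N(x_0)+a,\\
p_k:&\quad x_{k+1}-x_k-r_k-\textstyle\int_{I_k}\beta\,dt,
& p_N:&\quad y-x_N+\lambda\kappa,\\
x_k:&\quad p_{k-1}-p_k-\textstyle\int_{I_k}\alpha\,dt,
& x_N:&\quad p_{N-1}-p_N .
\end{align*}
Fix a large $N$ and apply Lemma~\ref{lem:minimax}. Since $\beta$ and $\kappa$ are bounded, the components in the second row show that the sequence $z_j$ is bounded. By upper semicontinuity there is a point $(z,\mu)$ with $\|\mu\|=1$, together with data as above, for which all components vanish.

By \eqref{eq:bounds}, $\|p_{k-1}-p_k\|\le Lh\|p_k\|$. For $Lh\le1/2$ this gives
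\begin{equation}\label{eq:pbound}
\|p_k\|\le \exp(2LT)\,\|p_{-1}\|,\qquad 0\le k\le N .
\end{equation}
If $\sigma=0$, then \eqref{eq:pbound} gives $\mu=0$. If $\sigma<0$, then $\psi_N(x_0)=-1$. Both are impossible. So $\sigma>0$, $\psi_N(x_0)=0$ and $p_{-1}\ne0$. By homogeneity we may rescale $\mu$ and $\alpha$ so that $p_{-1}=\nabla\psi_N(x_0)/\|\nabla\psi_N(x_0)\|$.

\emph{Step 4: the limit.} Consider the arcs
\[
t\mapsto\Big(x_0+\int_0^t\beta\,ds,\ \ p_{-1}-\int_0^t\alpha\,ds\Big).
\]
By \eqref{eq:bounds} and \eqref{eq:pbound}, they are bounded and Lipschitz uniformly in $N$. They lie within $O(h)$ of $(x_k,p_k)$ on $I_k$, and within $O(h)$ of $(x_N,p_N)$ at time $T$. Along a subsequence they converge uniformly to an arc $(x,p)$, their derivatives converge weakly, and $\lambda$ and $\kappa$ converge.

By the closure principle and Definition~\ref{def:normal}, $(x,p)$ is a $\lambda$-extremal for the limiting $\lambda$. The limiting $\kappa\in K$ satisfies $\ip{p(T)}{\kappa}=H_K(p(T))$ and $y=x(T)-\lambda\kappa$. Hence $y\in\Sigma(D,K)$.
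\end{proof}

To pass to ordinary controls we need a version of the continuous relaxation theorem \cite{FR}. We include a short proof.

\begin{lemma}\label{lem:chatter}
Let $\hat f$ be a system and $\varepsilon>0$. There are piecewise constant controls $u_x$, $x\in S_{\hat F}$, such that $\|\varphi_{\hat f}(T|x(0),u_x)-x(T)\|\le\varepsilon$. All of them run through the same finite list of values in the same order, with switching times that depend continuously on $x$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. Choose control values $u^1,\dots,u^m$ such that the vectors $\hat f(t,x(t),u^i)$ form a $\delta$-net of $\hat F(t,x(t))$ for all $t$ and all $x\in S_{\hat F}$. Take a grid as above, so fine that $\|\hat f(t,x(t),u)-\hat f(t_k,x(t_k),u)\|\le\delta$ for all $t\in I_k$, $u$ and $x\in S_{\hat F}$. Let $a^k(x)$ minimize
\[
\Big\|\frac{x(t_{k+1})-x(t_k)}{h}-\sum_i a_i\hat f(t_k,x(t_k),u^i)\Big\|^2+\delta^2\|a\|^2
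\]
over the probability simplex. The minimizer is unique, hence continuous in $x$. The minimum is at most $5\delta^2$, so the first norm is at most $3\delta$.

On $I_k$, let $u_x$ take the values $u^1,\dots,u^m$ for the durations $a^k_1(x)h,\dots,a^k_m(x)h$. Then, uniformly in $t$ and $x$,
\[
\Big\|x(t)-x(0)-\int_0^t\hat f(s,x(s),u_x(s))\,ds\Big\|\le4\delta T+O(h).
\]
For small $\delta$ and $h$, Gronwall's inequality gives the claim.
\end{proof}

\begin{theorem}[Inner approximation for off-nominal systems]\label{thm:main}
Let $f$ and $g$ be systems.
\begin{enumerate}
\item[(i)] If $g$ tracks $f$ within $K$, then $R\setminus\Sigma(\{0\},K)\subseteq\X(G)$.
\item[(ii)] If $g$ has mismatch $D$, then $R\setminus\Sigma(D,\{0\})\subseteq\X(G)$.
\item[(iii)] More generally, if some system $\hat f$ has mismatch $D$ and $g$ tracks $\hat f$ within $K$, then
\[
R\setminus\Sigma(D,K)\subseteq\X(G).
\]
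\end{enumerate}
In each case the set on the left is open, and $g$ reaches each of its points with a piecewise constant control.
\end{theorem}

\begin{proof}
Parts (i) and (ii) are the cases $\hat f=f$ and $\hat f=g$ of (iii). Let $y\in R\setminus\Sigma(D,K)$, and let $\varepsilon>0$ be smaller than the distance from $y$ to the compact set $\Sigma(D,K)$. A maximizer of a linear function over $K\oplus\B_\varepsilon$ is a sum of maximizers over $K$ and $\B_\varepsilon$. Therefore
\[
\Sigma(D,K\oplus\B_\varepsilon)\subseteq\Sigma(D,K)\oplus\B_\varepsilon,
\]
and $y$ does not belong to this set.

Take $u_x$ from Lemma~\ref{lem:chatter} and put
\[
\Phi(x):=\varphi_g(T|x(0),\theta\circ u_x),\qquad e(x):=x(T)-\Phi(x).
\]
The controls $\theta\circ u_x$ run through a fixed finite list with continuous switching times, so $\Phi$ and $e$ are continuous on $S_{\hat F}$. By tracking and Lemma~\ref{lem:chatter}, $e$ takes values in $K\oplus\B_\varepsilon$. Proposition~\ref{prop:core} gives $x$ with $y=x(T)-e(x)=\Phi(x)$, as required.

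For openness, let $y\in R\setminus W$. Then $y\notin\Sigma(\{0\},\B_\varepsilon)$ for small $\varepsilon$. Proposition~\ref{prop:core}, applied with $\hat f=f$ and constant maps $e$, gives $\B(y,\varepsilon)\subseteq R$. Thus
\begin{equation}\label{eq:bdry}
\partial R\subseteq W\subseteq\Sigma(D,K),
\end{equation}
so $R\setminus\Sigma(D,K)=\inter R\setminus\Sigma(D,K)$ is open.
\end{proof}

In particular, \eqref{eq:old} becomes true once the boundary is replaced by the front.

\begin{corollary}\label{cor:front}
Let $0\in K$ and let $g$ track $f$ within $K$. Then every $y\in R$ with $(y+K)\cap W=\emptyset$ belongs to $\X(G)$. For $K=\prod_i[-\eta_i,\eta_i]$ this reads
\[
R\setminus W_{\boxplus\eta}\subseteq\X(G).
\]
If $W=\partial R$, then
\begin{equation}\label{eq:rule}
\{y:y+K\subseteq\inter R\}\subseteq\X(G),
\end{equation}
and in the hyperrectangular case \eqref{eq:old} holds.
\end{corollary}

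\begin{proof}
If $y\in\Sigma(\{0\},K)$, then $y+\lambda\kappa\in W$ with $\lambda\kappa\in K$. This gives the first three claims. If $y$ lies in the left-hand side of \eqref{eq:old}, then the connected set $y+K$ meets $\X(F)$ and misses its boundary. So it lies in $\inter\X(F)\subseteq\inter R$.
\end{proof}

For the first system in Example~\ref{ex:counter} we may take $\mathcal N=\{(x,\pm x):\|x\|=1\}$, which gives $W=\partial\B_2\cup\{0\}$. Theorem~\ref{thm:main}(i) with $K=\B_\epsilon$ returns exactly the interior of the off-nominal annulus.

\begin{remark}[Online use]
The sets $R$ and $W$ depend only on the nominal system. In Corollary~\ref{cor:front} they may be replaced by any inner approximation of $R$ and any outer approximation of $W$. For Theorem~\ref{thm:main}(ii), fix a shape $D$ and store the infimum $\lambda^*(y)$ of those $\lambda\ge0$ for which a $\lambda$-extremal ends at $y$. A state $y\in R$ is then certified under mismatch $sD$ whenever $0\le s<\lambda^*(y)$.
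\end{remark}

We next show that the condition $W=\partial R$ cannot be weakened for a standard class of systems.

\begin{theorem}[Validity of the boundary rule]\label{thm:boundary}
Let $n\ge2$ and let $X_0$ be convex. Let $f=f_0(t,x)+B(t,x)u$ be a system with $U=\B_1\subseteq\R^n$, where $f_0$ and $B$ are $C^2$ and $B$ is everywhere invertible. The following are equivalent.
\begin{enumerate}
\item[(i)] $W=\partial R$.
\item[(ii)] Inclusion \eqref{eq:rule} holds for every $K\ni0$ and every system $g$ that tracks $f$ within $K$.
\item[(iii)] There are arbitrarily small $\rho>0$ such that \eqref{eq:rule} holds with $K=\B_\rho$ for every system $g$ that tracks $f$ within $\B_\rho$.
\end{enumerate}
These conditions hold if $R$ is convex.
\end{theorem}

\begin{proof}
Corollary~\ref{cor:front} shows that (i) implies (ii), and (ii) clearly implies (iii).

Here $R=\X(F)$, and $H_F=\ip p{f_0}+\|B\transp p\|$ is $C^2$ for $p\ne0$. Extremals solve a Hamiltonian differential equation with unique solutions, and their control is $u=B\transp p/\|B\transp p\|$. Every trajectory that ends on $\partial R$ is the state of an extremal, by the maximum principle \cite[Thm.~5.1.2]{Clarke}.

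Rescale each extremal so that $\|p(T)\|=1$, and let $\Lambda$ be the set of pairs $(x(T),p(T))$. By uniqueness and homogeneity, $\Lambda$ is homeomorphic to $\mathcal N$. The map $(x,p)\mapsto x+p$ is a homeomorphism from $\mathcal N$ onto $\partial(X_0\oplus\B_1)$. So $\Lambda$ is a topological $(n-1)$-sphere. Along an extremal, let $\dot Y=f_x(t,x,u)Y$ with $Y(T)=I$. Then $p(t)\transp Y(t)=p(T)\transp$.

\emph{Step 1: there is $r>0$ with $\B(y-rq,r)\subseteq R$ for all $(y,q)\in\Lambda$.} This is a form of the interior sphere property of \cite{CF}. Let $(x,p)$ be the extremal ending at $(y,q)$. For $\|v\|\le1$, the arc $x(t)+(t/T)Y(t)v$ joins $x(0)$ to $y+v$. It is generated by an input $u_v=u+T^{-1}B^{-1}Yv+O(\|v\|^2)$, and
\[
\|u_v\|^2=1+\frac{2\ip qv}{T\|B\transp p\|}+O(\|v\|^2),
\]
uniformly in time and in the extremal. For $v\in\B(-rq,r)$ we have $\ip qv\le-\|v\|^2/(2r)$. So $\|u_v\|\le1$ if $r$ is small.

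Call $(y,q)\in\partial R\times\partial\B_1$ a \emph{contact} if $\B(y-r'q,r')\subseteq R$ for some $r'>0$.

\emph{Step 2: if every contact lies in $\Lambda$, then (i) holds.} Let $z\in R$ have distance $\delta\in(0,r)$ from $\partial R$. Let $y\in\partial R$ be a nearest point and put $q=(y-z)/\delta$. Then $(y,q)$ is a contact, so $\B(y-rq,r)\subseteq R$ by Step~1. The interior of this ball contains $\B(z,\delta)\setminus\{y\}$, so the nearest point is unique.

On the open set of such $z$, the nearest point is therefore continuous, and the distance is $C^1$ with gradient $-q$ \cite[Thm.~4.8]{Federer}. Thus $Z:=\{z\in R:d(z,\partial R)=r/2\}$ is a nonempty compact $(n-1)$-manifold without boundary. The map $z\mapsto(y,q)$ is a continuous injection of $Z$ into $\Lambda$. By invariance of domain and connectedness of $\Lambda$, it is onto. Hence $W\subseteq\partial R$, and \eqref{eq:bdry} gives (i).

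If $R$ is convex, each boundary point has at most one contact. By \eqref{eq:bdry} and Step~1, it has one that lies in $\Lambda$. This proves the last assertion of the theorem.

\emph{Step 3: (iii) implies that every contact lies in $\Lambda$.} Suppose that a contact $(y,q)$ is not in $\Lambda$. By compactness there is $c>1$ with $c\ip{p(T)}q<1$ for all extremals ending at $y$. Put $P:=(B(T,y)\transp)^{-1}$, and define a continuous map $\nu:U\to\B_1$ by
\[
\nu(u):=\|u\|\,Pu/\|Pu\|,\qquad \nu(0):=0 .
\]
Extremals ending at $y$ satisfy $\nu(u(T))=p(T)$. So there is $s\in(0,T)$ with $\exp(Ls)<c$ such that all of them satisfy
\begin{equation}\label{eq:gain}
\ip{p(t)}{\nu(u(t))}>c\ip{p(T)}q,\qquad t\in[T-s,T].
\end{equation}
Let $\chi\ge0$ be continuous, supported in $[T-s,T]$, and of integral one. The system
\[
g_\tau(t,x,u):=f(t,x,u)-\tau\chi(t)\nu(u)
\]
tracks $f$ within $\B_\rho$, where $\rho=\tau\exp(Ls)<c\tau$. Since $(y,q)$ is a contact, $\B(y-c\tau q,\rho)\subseteq\inter R$ for small $\tau$. By (iii), along a sequence $\tau\to0$, the system $g_\tau$ has a trajectory $x_\tau$ from $X_0$, with control $u_\tau$, that ends at $y-c\tau q$.

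Along a subsequence, $u_\tau\to u$ weakly in $L^2$, and $x_\tau$ converges uniformly to a nominal trajectory $x$ with control $u$. As $x(T)=y\in\partial R$, it is the state of an extremal $(x,p)$. In particular $\|u\|=1$ a.e., so $u_\tau\to u$ strongly in $L^2$. For admissible controls $w$, define
\[
\ell(w):=\int_0^TY^{-1}B(w-u)\,dt,\qquad v:=-cq+\int_0^T\chi Y^{-1}\nu(u)\,dt .
\]
By \eqref{eq:gain}, $\ip{p(T)}v>0$.

The range of $\ell$ is convex and contains $0$. Suppose that $\ip{q'}{\ell(w)}\le0$ for all $w$. Then $(Y^{-1}B)\transp q'$ is a nonnegative multiple of $u(t)$ for a.e.\ $t$, and by continuity at $t=T$. So $q'$ is a nonnegative multiple of $p(T)$. By separation, the convex cone generated by the range of $\ell$ contains the open half-space $\{v':\ip{p(T)}{v'}<0\}$, and $-v$ lies in this half-space. Hence there are controls $w^1,\dots,w^n$ and numbers $a_i^*>0$ such that the $\ell(w^i)$ are linearly independent and $v+\sum_ia_i^*\ell(w^i)=0$.

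For $a$ in a small closed ball about $a^*$ and small $\tau$, the control $u_\tau+\tau\sum_ia_i(w^i-u_\tau)$ is admissible. Let $x_{\tau,a}$ be its nominal trajectory from $x_\tau(0)$. The quotient $(x_{\tau,a}-x_\tau)/\tau$ solves a linear equation whose coefficients converge in $L^1$, uniformly in $a$, to those of
\[
\dot\xi=f_x(t,x,u)\xi+B\sum_ia_i(w^i-u)+\chi\nu(u),\qquad\xi(0)=0 .
\]
Therefore $(x_{\tau,a}(T)-y)/\tau\to v+\sum_ia_i\ell(w^i)$ uniformly in $a$. The limit is an invertible affine map that vanishes at $a^*$. By Brouwer's theorem, for small $\tau$ the points $x_{\tau,a}(T)\in R$ cover a neighborhood of $y$. This contradicts $y\in\partial R$.
\end{proof}

Finally, we compare Theorem~\ref{thm:main}(ii) with the best possible answer. Let $D=D(t)$ be independent of the state. The \emph{guaranteed reachable set} $\mathbb G$ is the intersection of $\X(G)$ over all systems with mismatch $D$. Let $\mathbb G_0\supseteq\mathbb G$ be the intersection over only the systems $f(t,x,u)-w(t)$, where $w$ is a continuous selection of $D$. For a measurable selection $w$, let $R_w$ be the compact set reached at time $T$ from $X_0$ by $\dot x\in\co F(t,x)-w(t)$.

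\begin{theorem}[Exactness]\label{thm:exact}
Let $D=D(t)$ contain $0$ for all $t$. Suppose that, for every measurable selection $w$ of $D$, every solution of
\begin{equation}\label{eq:drift}
(-\dot p,\dot x+w)\in\partial H_F(t,x,p),\qquad(x(0),p(0))\in\mathcal N,
\end{equation}
satisfies $x(T)\in\partial R_w$. Then
\[
R\setminus\Sigma(D,\{0\})=\inter\mathbb G=\inter\mathbb G_0 .
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives $R\setminus\Sigma(D,\{0\})\subseteq\inter\mathbb G\subseteq\inter\mathbb G_0$.

A measurable selection $w$ is an $L^1$ limit of continuous selections, obtained by projecting continuous approximations onto $D(t)$. Since $R_w$ is closed, Gronwall's inequality gives $\mathbb G_0\subseteq R_w$.

Let $y\in\inter\mathbb G_0$. Then $y\in\inter R_w$ for every measurable selection $w$, and $w=0$ gives $y\in R$. Suppose that a $\lambda$-extremal with $\lambda\le1$ ends at $y$. We have $\lambda\,\partial H_D\subseteq\{0\}\times D(t)$. By measurable selection, this $\lambda$-extremal satisfies \eqref{eq:drift} for some $w$. Hence $y\in\partial R_w$, a contradiction.
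\end{proof}

Under this hypothesis, faults that depend on the state and the control destroy no more of the interior than drifts that depend on time alone.

\section{Examples}\label{sec:examples}

We revisit the two types of system used in \cite{EPO}. Both can be treated analytically.

\subsection{Norrbin's Ship Steering Dynamics}

After scaling the rudder input, the heading $x_1$ and the heading rate $x_2$ satisfy
\[
\dot x_1=x_2,\qquad\dot x_2=\phi(x_2)+u,\qquad|u|\le b,\qquad x(0)=x^0 .
\]
We allow any Lipschitz $\phi$ of class $C^1$. Norrbin's model has $\phi(s)=-c(s+s^3)$ with $c>0$, cut off outside a bounded interval that contains all rates attained. Let
\[
D=[-\gamma_1,\gamma_1]\times[-\gamma_2,\gamma_2],\qquad b':=b-\gamma_2>0 .
\]
This admits a weaker rudder, changed damping, and a state-dependent error in the unactuated heading equation.

We first verify the hypothesis of Theorem~\ref{thm:exact}. Along a solution of \eqref{eq:drift}, $p_1$ is constant, $u=b\operatorname{sign}p_2$ wherever $p_2\ne0$, and
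\[
\frac{d}{dt}\Big(p_2\exp\int_0^t\phi'(x_2)\,ds\Big)=-p_1\exp\int_0^t\phi'(x_2)\,ds .
\]
If $p_1=0$, then $u$ is constantly $b$ or $-b$, and $x_2(T)$ is extreme by scalar comparison. If $p_1>0$, then $u$ equals $b$ and afterwards $-b$, where either arc may be empty. Compare forward from time $0$ on the first arc and backward from time $T$ on the second. This shows that $x_2(\cdot)$ dominates every rate profile with the same end values. So $x_1(T)$ is maximal for the given $x_2(T)$. The case $p_1<0$ is symmetric. In all cases $x(T)\in\partial R_w$.

Let $R'$ be the reachable set for $|u|\le b'$, and put
\[
E:=\{y:\ y+(s,0)\in R'\text{ for all }|s|\le\gamma_1T\}.
\]
Under a drift $w$, the input can cancel $w_2$ and retain authority $b'$, while $w_1$ shifts the final heading by at most $\gamma_1T$. Hence $E\subseteq\mathbb G_0$. Conversely, the systems with authority $b'$ and a constant drift $|w_1|\le\gamma_1$ have mismatch $D$, so $\mathbb G\subseteq E$. Theorem~\ref{thm:exact} gives $\inter\mathbb G=\inter E$.

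Let $\xi_\pm$ and $\zeta_\pm$ solve $\dot s=\phi(s)\pm b'$, with $\xi_\pm(0)=x_2^0$ and $\zeta_\pm(T)=y_2$. For $\xi_-(T)\le y_2\le\xi_+(T)$, the smallest and largest rate profiles ending at $y_2$ are $\max\{\xi_-,\zeta_+\}$ and $\min\{\xi_+,\zeta_-\}$. Every intermediate heading is attained: clip a solution of $\dot s=\phi(s)$ between these profiles and vary its initial value. Thus $y\in\inter\mathbb G$ if and only if $\xi_-(T)<y_2<\xi_+(T)$ and
\[
\int_0^T\max\{\xi_-,\zeta_+\}\,dt+\gamma_1T<y_1-x_1^0<\int_0^T\min\{\xi_+,\zeta_-\}\,dt-\gamma_1T .
\]

For Norrbin's model with $x^0=0$, let $c(\omega+\omega^3)=b'$ and suppose that $\gamma_1<\omega$. As $T\to\infty$, the guaranteed headings at $y_2=0$ fill an interval of length $2(\omega-\gamma_1)T+O(1)$. In contrast, the growth bound used in \cite{EPO} for a weakened rudder gives a rate margin that grows at least exponentially. The nominal rates stay bounded, so the slimmed set is eventually empty. Moreover, if $\gamma_1>0$, no velocity is common to all systems with mismatch $D$.

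\subsection{Linear Systems}

Let $f=A(t)x+B(t)u+d(t)$ with $U$ and $X_0$ convex, and let $\Psi$ be the transition matrix of $A$. A solution of \eqref{eq:drift} maximizes $\ip{p(T)}{\cdot}$ over $R_w$, so Theorem~\ref{thm:exact} applies to every $D(t)\ni0$. It gives
\[
\inter\mathbb G=\inter\Big\{y:\ y+\int_0^T\Psi(T,t)D(t)\,dt\subseteq R\Big\}.
\]
This is the familiar Minkowski difference (compare \cite{WKA}), and it covers nonlinear off-nominal systems as well.

In the two linear examples of \cite{EPO}, $0\in U$ and $V=\vartheta U$ with $0<\vartheta<1$. Take $D=(1-\vartheta)BU$. By the cancellation law for compact convex sets, Theorem~\ref{thm:main}(ii) then returns the entire interior of the off-nominal reachable set.

\section{Conclusion}\label{sec:conclusion}

The boundary of the nominal reachable set does not determine where a fault can destroy reachability. For systems that are Lipschitz in the state, replacing it by the front restores the guarantee with the same margin. Under a velocity mismatch, the lost states are confined to the endpoints of $\lambda$-extremals, and under the hypotheses of Theorem~\ref{thm:exact} this yields the whole interior of the guaranteed reachable set.

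For general systems, Theorem~\ref{thm:main} may discard interior parts of the front that are covered by other trajectories, and singular extremals can make the front large. We do not determine which of these parts are harmless. We also do not address the offline cost of enclosing the front.

\appendices
\section{Extensions}

\emph{Changed initial states.} Suppose that $g$ starts from a set $\bar X_0$, and let $\iota:X_0\to\bar X_0$ be continuous. If the tracking condition holds with $\varphi_g(T|\iota(x_0),\theta\circ u)$, then Theorem~\ref{thm:main}(i) and (iii) remain true. In the proof, $x(0)$ is replaced by $\iota(x(0))$ in the definition of $\Phi$.

\emph{Off-center bounds.} In Theorem~\ref{thm:main}(iii), let $k\in\R^n$ be arbitrary. Applying Proposition~\ref{prop:core} to $e-k$ shows that $y\in\X(G)$ whenever $y+k\in R\setminus\Sigma(D,K-k)$. A known bias can thus be treated as a translation.

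\emph{Subsystems.} The hypotheses of Theorem~\ref{thm:main}(i) and (ii) are preserved when $U$ and $X_0$ are replaced by nonempty compact subsets. In (ii), $f$ may also be replaced by any system whose velocity sets lie in $\co F$. The union of the resulting inner approximations is again contained in $\X(G)$.

\end{document}
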